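\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pin}{\mathcal{P}}
\newcommand{\thq}{\theta_{\mathrm q}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\smallskip}

\begin{document}

\title{Strong Converse for Testing Against Independence with Shared Entanglement: Speed and Breakdown when Samples Outnumber Channel Uses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing against independence (TAI) of two classical finite-alphabet sources is studied when the observer has $n$ samples, $k$ uses of a memoryless channel, and entanglement shared with the detector. The channel, which may be classical, has entanglement-assisted capacity $C>0$, and the maximal correlation of the sources lies strictly between zero and one. Suppose that $n/k\to\infty$ and $\log n=o(k)$, and that a type II error-exponent strictly between the optimal one and $C$ is demanded. We show that the best probability of correctly accepting the null hypothesis is then $\exp\{-(c+o(1))k/\log(n/k)\}$, and we determine $c>0$. The strong converse thus holds, but not exponentially. If $n$ grows exponentially in $k$, it fails: the error-exponent rises to $C$ once the permitted type I error probability is close enough to one. Neither effect occurs over a classical channel without entanglement. The key tool is a hypercontractive inequality for matrix-valued functions with an asymptotically sharp trade-off between its exponents and its defect.
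\end{abstract}

\section{Introduction}
In the distributed hypothesis testing problem of Ahlswede and Csisz\'ar \cite{AC}, an \textit{observer} sees $U^n$ and communicates with a \textit{detector}, which sees $V^n$ and must decide on the joint law of the two sequences. The best understood case is \textit{testing against independence} (TAI),
\begin{subequations}
\begin{align}
H_0&:~(U^n,V^n)\sim \textstyle\prod_{i=1}^nP_{UV},\\
H_1&:~(U^n,V^n)\sim \textstyle\prod_{i=1}^nP_U\times P_V.
\end{align}
\end{subequations}
Here the alphabets $\Ucal$ and $\V$ are finite, and $P_U$ and $P_V$ have full support. Over a noiseless link of rate $R$, the optimal type II error-exponent is
\begin{align}
\theta(R):=\sup\{I(V;W):I(U;W)\le R,~V-U-W\}.\notag
\end{align}
Sreekumar and G\"und\"uz showed that over a discrete memoryless channel (DMC) of capacity $C$ the exponent is $\theta(C)$ \cite{SG-IT}. In \cite{SG} they established the \textit{strong converse}, i.e., that the exponent is the same for every constraint $\epsilon\in(0,1)$ on the type I error probability, by combining blowing-up with the change of measure method of \cite{TW}. Strong converses of this kind can also be derived from hypercontractivity and related inequalities \cite{AG,LCCV}. Hypercontractivity does not depend on the dimension, so the conclusion survives when samples are far more plentiful than channel uses, which is the regime of \cite{GR,HLPS}.

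This paper asks whether the strong converse is a property of the data and the channel alone, or whether it also depends on the terminals being classical. We keep the data classical and let the terminals share entanglement. One might expect no change, since entanglement does not increase the capacity of a DMC \cite{BSST}, and entanglement-assisted channel coding has an exponential strong converse \cite{GW}. We find instead that the answer depends on the number of samples, and we determine how.

Let $\mathcal N$ be a finite-dimensional quantum channel with entanglement-assisted capacity $C$. A DMC is a special case, for which $C$ is the Shannon capacity. The terminals share an arbitrary finite-dimensional state that is independent of the data. On seeing $u^n$, the observer maps its half of this state to an input of $\mathcal N^{\otimes k}$. Let $\rho_{u^n}$ be the resulting joint state of the channel output and the detector's half. On seeing $v^n$, the detector accepts $H_0$ according to a test $0\le\Pi_{v^n}\le I$. The error probabilities of this \textit{scheme} are
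\begin{align}
\alpha=1-\E\tr\rho_{U^n}\Pi_{V^n},\qquad
\beta=\tr\big(\E\rho_{U^n}\,\E\Pi_{V^n}\big).
\end{align}
Expectations are under $H_0$, and logarithms are natural. The number of samples is a given sequence $n=n_k$.

\begin{definition}
For $\epsilon\in(0,1)$, $\kappa(\epsilon)$ is the supremum of $\liminf_k-\frac1k\log\beta$ over sequences of schemes with $\limsup_k\alpha\le\epsilon$. For $\kappa>0$, $\gamma_k(\kappa)$ is the supremum of $1-\alpha$ over schemes with $k$ channel uses and $\beta\le e^{-k\kappa}$.
\end{definition}

Our results involve two constants of the source. The first is the squared maximal correlation
\begin{align}
r:=\max\big\{\E\big(\E[f(U)|V]\big)^2:\E f(U)=0,~\E f(U)^2=1\big\}.\notag
\end{align}
For the second, let $B$ range over finite-dimensional quantum systems prepared in a state that depends only on $U$, and put
\begin{align}
\thq(R):=\sup_{I(U;B)\le R}I(V;B),\qquad s:=\sup_{I(U;B)>0}\frac{I(V;B)}{I(U;B)}.\notag
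\end{align}
The concave function $\thq$ is the quantum information bottleneck function \cite{HW,DHW}, and $s$ is its slope at zero. Matrix data processing constants such as $s$ are studied in \cite{GaoRouze,WG}. For binary $U$ one has $\thq=\theta$ (Remark \ref{rem:binary}); we do not need to know whether this holds in general. Finally, for $b>0$ and $0<y<1$, define
\begin{align}
\psi(b)&:=\max\big\{sb,\ \log(1-r+re^b)\big\},\notag\\
E(y)&:=\sup_{b>0}\,\big(by-\psi(b)\big).\label{eq:E}
\end{align}
Assume $0<r<1$ and $C>0$. When $n/k\to\infty$, the optimal exponent for vanishing $\epsilon$ is $sC$. We show that if also $\log n=o(k)$, then for $sC<\kappa<C$,
\begin{align}
\gamma_k(\kappa)=\exp\Big\{-\big(E(\kappa/C)+o(1)\big)\frac{kC}{\log(n/k)}\Big\}.\label{eq:law}
\end{align}
For a doubly symmetric binary source, $E(y)$ is the binary divergence $d(y\|r)$. The speed $k/\log(n/k)$ stays bounded when $n$ is exponential in $k$, and we show that the strong converse then fails.

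We now outline the proof and its relation to earlier work. The direct part encodes a block of $d$ samples in the amplitudes of one $d$-dimensional state. Preparing this state remotely \cite{JRS} costs $\log d$ nats. With probability about $r$, it gives the detector the full $\log d$ nats of evidence. Buhrman, Regev, Scarpa and de Wolf \cite{BRSW} used the same states to win the Khot--Vishnoi game with constant probability, and our direct part adapts their idea. The main work is the converse, which shows that no other use of entanglement achieves a better constant in \eqref{eq:law}.

Strong converses for TAI with quantum data and a classical message of rate proportional to $n$ were obtained in \cite{CDR} by reverse hypercontractivity. The bounds there and in \cite{SG} have remainders of order at least $\sqrt n$, which can be much larger than $k$ in our setting. A natural substitute is hypercontractivity in the completely bounded norm \cite{BK}. However, Bardet and Rouz\'e \cite{BR} showed that inequalities of this type cannot hold without a defect, and a defect accumulates over the $n$ samples. We therefore determine, to first order, which exponents are compatible with a defect of about $e^{-\Lambda}$ per sample, and take $\Lambda=\log(n/k)$. The defect comes from coherences between eigenvalues of very different sizes. We show that these contract at the rate $r$, while everything else contracts at the rate $s$. This is the origin of the two terms in $\psi$.

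Four lemmas are needed. For $p>1$ and $\nu=1-1/p$, let $\widetilde D_p(\rho\|\sigma):=\nu^{-1}\log\|\sigma^{-\nu/2}\rho\,\sigma^{-\nu/2}\|_p$ be the sandwiched R\'enyi divergence.

\begin{lemma}[\cite{GW}]\label{lem:channel}
There are constants $C_p$, with $C_p\to C$ as $p\downarrow1$, such that every scheme admits a state $\sigma$ with $\widetilde D_p(\rho_{u^n}\|\sigma)\le kC_p$ for all $u^n$.
\end{lemma}

Indeed, it is shown in \cite{GW} that $C_p:=\min_\sigma\max_\omega\widetilde D_p(\mathcal N(\omega_{RA})\|\omega_R\otimes\sigma)$ is additive over channels and tends to $C$. The lemma follows by data processing, since the state of the detector's half does not depend on $u^n$.

An \textit{ensemble} is a family $(\rho_u)_{u\in\Ucal}$ of positive semidefinite matrices, of any size, such that $\sigma:=\E\rho_U$ is invertible and has trace one. The individual traces need not equal one. We put $\rho_v:=\E[\rho_U|V=v]$ and, for $X\in\{U,V\}$,
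\begin{align}
D_X&:=\E\tr\rho_X(\log\rho_X-\log\sigma),\notag\\
Q_\lambda(X)&:=\E\tr\rho_X^{1+\lambda}\sigma^{-\lambda},\qquad\lambda>0.\notag
\end{align}
By Jensen's inequality, $D_X\ge0$ and $Q_\lambda(X)\ge1$. For $\mu\ge0$, let $R_\mu:=\sup_B\,(I(V;B)-\mu I(U;B))$.

\begin{lemma}\label{lem:plane}
For each $\mu\ge0$ there is a function $h$ with $\E h(U)=R_\mu$ such that every ensemble satisfies
\begin{align}
D_V\le\mu D_U+\E[h(U)\tr\rho_U].\label{eq:plane}
\end{align}
Moreover, $D_V\le sD_U$ for every ensemble, and $r\le s$.
\end{lemma}
\begin{IEEEproof}
For $f\ge0$ with $\E f(U)=1$, let $\varphi(f)$ be the supremum of $D_V-\mu D_U$ over ensembles with $\tr\rho_u=f(u)$. The function $\varphi$ is bounded, and it is concave because ensembles can be combined by weighted direct sums. It therefore has a supporting hyperplane at the interior point $f\equiv1$, where its value is $R_\mu$. This is \eqref{eq:plane}.

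Now take $\mu=s$, so that $R_\mu=0$. Apply \eqref{eq:plane} to the scalars $\rho_u=1+tf(u)$ with $\E f(U)=0$, and let $t\to0$ from both sides. The terms of first order give $h=0$, and those of second order give $r\le s$.
\end{IEEEproof}

The next lemma turns a single-letter inequality into a bound on all schemes. It is proved in Appendix \ref{app:tensor}.

\begin{lemma}\label{lem:tensor}
Let $0<\nu<1$, $p=1/(1-\nu)$ and $0<\xi<1$. Every scheme with $\gamma:=1-\alpha>0$ satisfies
\begin{align}
(1-\xi)^2\gamma\le\Big(\frac{e^{kC_p}\beta}{\xi^2\gamma}\Big)^{\nu}.\label{eq:trivial}
\end{align}
Suppose further that $\lambda>0$, $\nu<\lambda/(1+\lambda)$, $\delta\ge0$ and $w:\Ucal\to(0,\infty)$ are such that every ensemble satisfies
\begin{align}
Q_\lambda(V)\le e^{\delta}\,\E\big[w(U)\tr\rho_U^{1+\nu}\sigma^{-\nu}\big].\label{eq:hyp}
\end{align}
Then
\begin{align}
(1-\xi)^2\gamma\le e^{n\delta+\nu kC_p}\big(\E w(U)^p\big)^{\frac np}\Big(\frac{\beta}{\xi^2\gamma}\Big)^{\frac{\lambda}{1+\lambda}}.\label{eq:oneshot}
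\end{align}
\end{lemma}

Part (iii) of the last lemma is the central estimate of the paper. The proof is in Appendix \ref{app:sharp}.

\begin{lemma}\label{lem:sharp}
Let $0<r<1$.
\begin{enumerate}
\item[(i)] $s<1$, and hence $\psi(b)<b$ for all $b>0$.
\item[(ii)] $Q_\lambda(V)\le1+\lambda D_V+O(\lambda^2)$ as $\lambda\downarrow0$, uniformly over ensembles.
\item[(iii)] Let $b>0$ and $\psi(b)<a<b$. There is a $\Lambda_0$, depending only on $P_{UV}$, $a$ and $b$, such that for all $\Lambda\ge\Lambda_0$ and all ensembles,
\begin{align}
Q_{b/\Lambda}(V)\le\exp\big(\Lambda^{-2}e^{-\Lambda}\big)\,Q_{a/\Lambda}(U).\label{eq:sharp}
\end{align}
\end{enumerate}
\end{lemma}

\section{Main result}
We assume that $n/k\to\tau\in(0,\infty]$ and $\frac1k\log n\to L\in[0,\infty]$. Put $\Theta:=\tau\,\thq(C/\tau)$ if $\tau<\infty$, and $\Theta:=sC$ if $\tau=\infty$.

\begin{theorem}\label{thm:main}
Let $0<r<1$ and $C>0$. Then $\lim_{\epsilon\to0}\kappa(\epsilon)=\Theta<C$, and
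\begin{align}
\kappa(\epsilon)=\Theta\ \text{ for all }\epsilon\in(0,1)\quad\Longleftrightarrow\quad L=0.\notag
\end{align}
More precisely, the following statements hold.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, then $\gamma_k(\kappa)$ decays exponentially in $k$ for every $\kappa>\Theta$.
\item[(b)] If $\tau=\infty$ and $L=0$, then for every $\kappa\in(\Theta,C)$,
\begin{align}
\lim_{k\to\infty}\frac{\log(n/k)}{kC}\log\frac1{\gamma_k(\kappa)}=E(\kappa/C)>0.\notag
\end{align}
\item[(c)] If $L>0$, then $\kappa(\epsilon)=C$ whenever $1-\epsilon<r^{j}$, where $j:=\max\{1,\lceil C/L\rceil\}$. If $0<L<\infty$, then $\kappa(\epsilon)<C$ whenever $1-\epsilon>r^{C/L}$.
\end{enumerate}
\end{theorem}

Part (a) is the expected counterpart of \cite{SG} and is included to complete the picture. The two thresholds in (c) coincide when $C/L$ is a positive integer.

\begin{IEEEproof}
By Lemmas \ref{lem:plane} and \ref{lem:sharp}, $r\le s<1$. Hence $\Theta\le sC<C$ and $\psi'(0^+)=s$, so that $E(y)>0$ for $y>s$. The function $E$ is finite and convex, hence continuous, on $(0,1)$. For large $b$ the second term in $\psi$ is the larger one, which gives $E(y)\to\log(1/r)$ as $y\uparrow1$.

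\step{Remote preparation of states:}
A \textit{preparation} on $N$ samples, with cost $K$, gain $G$ and success probability $\gamma$, consists of a state $\sigma$, matrices $0\le\rho_{u^N}\le e^K\sigma$ of trace at most one, and tests $\Pi_{v^N}$ with
\begin{align}
\E\Pi_{V^N}\le e^{-G}I,\qquad\E\tr\rho_{U^N}\Pi_{V^N}\ge\gamma.\notag
\end{align}
Under tensor products of preparations on disjoint samples, costs and gains add and success probabilities multiply.

Fix $R<C$. We claim that a preparation with $N\le n$ and $K\le kR$ yields a scheme with
\begin{align}
\beta\le e^{-G},\qquad1-\alpha\ge(1-o(1))\gamma.\label{eq:rsp}
\end{align}
As in \cite{JRS}, the terminals share $\lceil ke^K\rceil$ purifications of $\sigma$. On each copy the observer makes a binary measurement whose positive outcome leaves the detector's half in the unnormalized state $e^{-K}\rho_{u^N}$. It sends the index of the first positive outcome, or any index if there is none. For this it uses separate entanglement and a channel code with vanishing maximal error probability \cite{BSST}. The detector applies $\Pi_{v^N}$ to the copy whose index it decodes.

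Under $H_1$, $V^N$ is independent of the state of that copy, so $\beta\le e^{-G}$. Under $H_0$, put $t=\tr\rho_{u^N}$. A positive outcome occurs with probability at least $1-e^{-kt}\ge(1-e^{-k})t$, and the selected copy is then in the state $\rho_{u^N}/t$. This proves \eqref{eq:rsp}.

\step{Product preparations:}
Fix a system $B$ with states $\rho_u$ and average state $\sigma$, and fix $\eta>0$. Let $S$, $S_{u^N}$ and $S_{v^N}$ be the weakly typical and conditionally typical projectors, with parameter $\eta$, of $\sigma^{\otimes N}$, $\bigotimes_i\rho_{u_i}$ and $\bigotimes_i\rho_{v_i}$. Their standard properties \cite{Wilde} give
\begin{align}
SS_{u^N}\big(\textstyle\bigotimes_i\rho_{u_i}\big)S_{u^N}S&\le e^{N(I(U;B)+2\eta)}\sigma^{\otimes N},\notag\\
\E\,SS_{V^N}S\le e^{N(H(B|V)+\eta)}S\sigma^{\otimes N}S&\le e^{-N(I(V;B)-2\eta)}I.\notag
\end{align}
By the gentle measurement lemma, these matrices and the tests $SS_{v^N}S$ form a preparation whose success probability tends to one.

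If $\tau<\infty$, take $N=n$ and any $B$ with $I(U;B)<C/\tau$. If $\tau=\infty$, take $B$ with $I(V;B)/I(U;B)$ close to $s$. In the latter case we obtain, for any $\eta>0$ and $K\to\infty$, preparations on $O(K)$ samples with
\begin{align}
\text{cost }K,\quad\text{gain }(s-\eta)K,\quad\text{success }1-o(1).\label{eq:bulk}
\end{align}
In both cases, \eqref{eq:rsp} gives $\kappa(\epsilon)\ge\Theta$ for all $\epsilon\in(0,1)$.

\step{Superposition preparations:}
Choose $f(U)$ and $g(V)$ with mean zero, variance one and $\E f(U)g(V)=\sqrt r$. For a block of $d$ samples, let $\mathbf a\in\mathbb R^d$ be the normalization of $(f(u_i))_{i\le d}$, or any unit vector if this vector is zero. Let $\mathbf b$ be the normalization of $(g(v_i))_{i\le d}$ if $\sum_ig(v_i)^2\ge d/2$, and let $\mathbf b=0$ otherwise. Then
\begin{align}
\mathbf a\mathbf a^{T}\le d\cdot\frac Id,\qquad\E\,\mathbf b\mathbf b^T\le\frac2dI,\qquad r_d:=\E\langle\mathbf a,\mathbf b\rangle^2\to r\notag
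\end{align}
as $d\to\infty$, the last by the law of large numbers.

Take $j$ blocks, prepare $\mathbf a$ for each, and measure the projector $\mathbf b\mathbf b^T$ on each. Accept if at least $i$ of these measurements succeed. By a union bound over the $i$-subsets of blocks, this is a preparation on $jd$ samples with
\begin{align}
&\text{cost }j\log d,\qquad\text{gain }i\log d-j\log4,\notag\\
&\text{success }\mathbb P\big(\mathrm{Bin}(j,r_d)\ge i\big).\label{eq:photon}
\end{align}

\step{Direct part of (b):}
Put $\Lambda:=\log(n/k)$, so that $\Lambda\to\infty$ and $\Lambda=o(k)$. Fix $y\in(\kappa/C,1)$, and then $R<C$ and $\eta>0$ with $(y-\eta)R>\kappa$.

Since $s<y<1$, the supremum in \eqref{eq:E} is attained at some $b>0$, and $y$ is a subgradient of $\psi$ at $b$. As $y\ne s$, the second term in $\psi$ attains the maximum at $b$. Let $y_1\in(r,1)$ be the derivative of that term at $b$. Then $y=(1-x)s+xy_1$ for some $x\in(0,1]$, where $x<1$ only if $\psi(b)=sb$. Consequently,
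\begin{align}
E(y)=x\big(by_1-\log(1-r+re^b)\big)=x\,d(y_1\|r).\label{eq:mix}
\end{align}

Use \eqref{eq:bulk} with $K=(1-x)kR$, omitting it if $x=1$. Combine it with \eqref{eq:photon} for
\begin{align}
d=\lfloor n/k\rfloor,\qquad j=\lfloor xkR/\log d\rfloor,\qquad i=\lceil y_1j\rceil.\notag
\end{align}
Here $j\to\infty$ and $j=o(k)$, so only $jd+O(k)=o(n)$ samples are used. The total cost is at most $kR$. The total gain is at least $(y-\eta)kR-o(k)$, which exceeds $k\kappa$ for large $k$. The binomial probability in \eqref{eq:photon} is at least $(j+1)^{-1}e^{-j\,d(i/j\|r_d)}$. Thus \eqref{eq:rsp} and \eqref{eq:mix} give
\begin{align}
\limsup_{k\to\infty}\frac\Lambda k\log\frac1{\gamma_k(\kappa)}\le xR\,d(y_1\|r)\le C\,E(y).\notag
\end{align}
It remains to let $y\downarrow\kappa/C$.

\step{Converse part of (b):}
In this step we assume only that $\Lambda=\log(n/k)\to\infty$. Fix $b>0$ and $a\in(\psi(b),b)$. By \eqref{eq:sharp}, for large $k$ the hypotheses of Lemma \ref{lem:tensor} hold with
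\begin{align}
\lambda=b/\Lambda,\qquad\nu=a/\Lambda,\qquad w\equiv1,\qquad n\delta=k/\Lambda^2.\notag
\end{align}
Take $\xi=1/\Lambda$ in \eqref{eq:oneshot}, and note that $C_p\to C$ and $\lambda\log\xi\to0$. We obtain
\begin{align}
(1+o(1))\log\frac1{\gamma_k(\kappa)}\ge\frac k\Lambda\big(b\kappa-aC-o(1)\big)-o(1).\label{eq:conv}
\end{align}
If $L=0$, then $k/\Lambda\to\infty$. Multiply \eqref{eq:conv} by $\Lambda/(kC)$ and let $k\to\infty$. Letting $a\downarrow\psi(b)$ and optimizing over $b$ completes the proof of (b).

\step{Exponentially many samples:}
Let $L>0$. If $1-\alpha$ stays bounded away from zero, then \eqref{eq:trivial} gives $-\log\beta\le kC_p+O(1)$. Hence $\kappa(\epsilon)\le C$ for all $\epsilon\in(0,1)$.

For $R<C$, use \eqref{eq:photon} with $j$ as in (c), $i=j$ and $d=\lfloor e^{kR/j}\rfloor$. Since $R/j<L$, we have $jd\le n$ for large $k$. The gain is $kR-O(1)$, and the success probability tends to $r^j$. Thus $\kappa(\epsilon)=C$ if $1-\epsilon<r^j$.

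If $L<\infty$, then $k/\Lambda\to1/L$, and \eqref{eq:conv} yields
\begin{align}
\limsup_{k\to\infty}\gamma_k(\kappa)\le e^{-CE(\kappa/C)/L},\qquad0<\kappa<C.\notag
\end{align}
The right side tends to $r^{C/L}$ as $\kappa\uparrow C$. This proves (c).

We must also identify $\lim_{\epsilon\to0}\kappa(\epsilon)$ when $L>0$. Let $B$ be the detector's quantum system in any scheme. Given $U_i$, the system $BV^{i-1}$ is independent of $V_i$. Therefore
\begin{align}
I(V^n;B)&=\textstyle\sum_iI(V_i;BV^{i-1})\le s\sum_iI(U_i;BV^{i-1})\notag\\
&\le s\textstyle\sum_iI(U_i;BU^{i-1})=sI(U^n;B)\le skC,\notag
\end{align}
where the last step uses Lemma \ref{lem:channel} with $p\downarrow1$. Data processing gives $-(1-\alpha)\log\beta\le I(V^n;B)+\log2$. Hence $\Theta\le\kappa(\epsilon)\le\Theta/(1-\epsilon)$.

\step{Linearly many samples:}
Let $\tau<\infty$ and $\kappa>\Theta$. The concave function $\thq$ has a supporting line at $C/\tau$ with slope in $[0,s]$. Increasing this slope slightly, we find $\mu\in(0,1)$ with $\tau R_\mu+\mu C<\kappa$. Take $h$ from Lemma \ref{lem:plane}, and put $\nu=\mu\lambda$ and $w=e^{\lambda h}$ for small $\lambda>0$. Expanding in the eigenbases of $\rho_u$ and $\sigma$ and applying Jensen's inequality, we get
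\begin{align}
\log\E\big[w(U)\tr\rho_U^{1+\nu}\sigma^{-\nu}\big]&\ge\nu D_U+\lambda\E[h(U)\tr\rho_U]\notag\\
&\ge\lambda D_V.\notag
\end{align}
By Lemma \ref{lem:sharp}(ii), \eqref{eq:hyp} then holds with $\delta=O(\lambda^2)$. Also, $\frac1p\log\E w(U)^p=\lambda R_\mu+O(\lambda^2)$. With $\xi=1/2$, \eqref{eq:oneshot} gives
\begin{align}
&\frac{1+2\lambda}{1+\lambda}\limsup_{k\to\infty}\frac1k\log\gamma_k(\kappa)\notag\\
&\qquad\le\lambda\big(\tau R_\mu+\mu C_p-\kappa+O(\lambda)\big).\notag
\end{align}
The right side is negative for small $\lambda$, which proves (a).

Parts (a) and (b) give $\kappa(\epsilon)=\Theta$ for all $\epsilon$ when $L=0$, and (c) shows that this fails when $L>0$.
\end{IEEEproof}

\begin{remark}\label{rem:binary}
\normalfont If $|\Ucal|=2$, then $\thq=\theta$, so entanglement does not change the exponent over a DMC for vanishing $\epsilon$. This is a direct consequence of Frenkel's formula \cite{Frenkel} in the form \cite{HT}
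\begin{align}
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\tr(\rho-t\sigma)_+}{t}+\frac{\tr(\sigma-t\rho)_+}{t^2}\Big)dt.\notag
\end{align}
Indeed, all the states $\rho_u$ and $\rho_v$ have the form $\sigma+x\Delta$ for one traceless $\Delta$. The function $t\mapsto\tr(\Delta-t\sigma)_+$ is convex, equals $-t$ near $-\infty$, and vanishes near $+\infty$. It thus equals $\E(W-t)_+$ for a bounded, zero-mean random variable $W$. It follows that $\tr(a\sigma+b\Delta)_+=\E(a+bW)_+$ for all real $a,b$. The classical channel $P_{W|U=u}=(1+x_uW)P_W$ then has $I(U;W)=I(U;B)$ and $I(V;W)=I(V;B)$.

For a doubly symmetric binary source with crossover probability $p_0\in(0,1/2)$, this and \cite{AG} give $s=r=(1-2p_0)^2$. Hence $E(y)=d(y\|r)$ for $y>r$.
\end{remark}

\begin{remark}\label{rem:classical}
\normalfont For a DMC without entanglement, all matrices in the converse proofs can be taken diagonal, and $s$ becomes the slope $s^*$ of $\theta$ at zero. The measures $m_X$ of Appendix \ref{app:sharp} are then concentrated at zero, so \eqref{eq:sharp} holds without its exponential factor. A fixed large $\Lambda$ in \eqref{eq:oneshot} shows that $1-\alpha$ is exponentially small in $k$ at every exponent above $s^*C$, whatever $n$ is. This recovers the conclusion of classical hypercontractivity \cite{AG}, and shows that the effects in (b) and (c) require entanglement when the channel is classical.
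\end{remark}

\section{Conclusion}
For finite sources with maximal correlation strictly between zero and one, and sample sizes for which the limits $\tau>0$ and $L$ exist, entanglement-assisted TAI over a channel of positive capacity has the strong converse exactly when the number of samples is subexponential. Between linear and exponential sample sizes, we have determined the speed and the rate function of the strong converse for all exponents between the optimal one and the capacity. For exponential sample sizes, we have only bounds on $\kappa(\epsilon)$ at intermediate values of $\epsilon$. It would be interesting to know whether superposition blocks of unequal lengths, combined with a product preparation, are optimal there. Alternatives other than independence have not been treated.

\appendices
\section{Single-letterization: proof of Lemma \ref{lem:tensor}}\label{app:tensor}
The tensorization below is an instance of the multiplicativity of completely bounded norms \cite{DJKR}, which rests on Pisier's theory \cite{Pisier}. We give a direct proof. It uses the Araki--Lieb--Thirring (ALT) inequality $\tr(BAB)^t\le\tr A^tB^{2t}$, valid for $A,B\ge0$ and $t\ge1$ \cite{Araki}. Powers of matrices are taken on their supports.

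\step{Truncating the test:}
Put $\beta':=\beta/(\xi^2\gamma)$. Let $S$ be the spectral projector of $\E\Pi_{V^n}$ on $[0,\beta']$, and let $\Pi'_{v^n}:=S\Pi_{v^n}S$. Markov's inequality gives $\E\tr\rho_{U^n}(I-S)\le\xi^2\gamma$. In the norm $(\E\tr X^*X)^{1/2}$, the random matrix $\Pi_{V^n}^{1/2}\rho_{U^n}^{1/2}$ has length $\sqrt\gamma$, and its distance from $\Pi_{V^n}^{1/2}S\rho_{U^n}^{1/2}$ is at most $\xi\sqrt\gamma$. Hence
\begin{align}
\E\tr\rho_{U^n}\Pi'_{V^n}\ge(1-\xi)^2\gamma,\qquad\E\Pi'_{V^n}\le\beta'I.\label{eq:trunc}
\end{align}
With $\sigma$ from Lemma \ref{lem:channel}, data processing for $\widetilde D_p$ gives $\tr\rho_{u^n}\Pi'_{v^n}\le(e^{kC_p}\tr\sigma\Pi'_{v^n})^\nu$. Averaging and using Jensen's inequality proves \eqref{eq:trivial}.

\step{A factorization:}
Let $t\ge1$, and let $A_x\ge0$ be finitely many matrices with weights $\pi_x>0$. Put $A:=(\sum_x\pi_xA_x^{2t})^{1/2t}$ and $Z_x:=A_xA^{-1}$. Then $A_x=Z_xA$, and for every matrix $Y$,
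\begin{align}
\textstyle\sum_x\pi_x\|Z_xY\|_{2t}^{2t}\le\|Y\|_{2t}^{2t}.\label{eq:factor}
\end{align}
To see this, consider the analytic family of maps $Y\mapsto(A_x^{tz}A^{-tz}Y)_x$. They are contractions for the operator norms when $\mathrm{Re}\,z=0$, and for the (weighted) Hilbert--Schmidt norms when $\mathrm{Re}\,z=1$. Stein's interpolation theorem at $z=1/t$ gives \eqref{eq:factor}.

\step{Tensorization:}
Let $q:=1+\lambda$. Then $q>p$, and we define $\ell$ by $1/\ell=1/p-1/q$. For families of positive semidefinite matrices $F$ on $\Ucal^n$ and $H$ on $\V^n$, put
\begin{align}
\|F\|_p^p&:=\E\big[\textstyle\prod_iw(U_i)^p\tr F_{U^n}^p\big],\qquad\|H\|_q^q:=\E\tr H_{V^n}^q,\notag
\end{align}
and $(T_nF)_{v^n}:=\E[F_{U^n}|V^n=v^n]$. We prove that the following two statements hold for every $n$ and every $F$.
\begin{itemize}
\item[]$(\mathrm A_n)$: There is a matrix $c\ge0$ with $\|c\|_{2\ell}\le1$ and $\|T_nF\|_q\le e^{n\delta}\|cFc\|_p$.
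\item[]$(\mathrm B_n)$: There are a matrix $g\ge0$ with $\|g\|_{2\ell}\le1$ and a family $H$ such that $T_nF=gHg$ and $\|H\|_q\le e^{n\delta}\|F\|_p$.
\end{itemize}
Both are trivial for $F=0$.

\textit{Proof of $(\mathrm A_1)$.} Restrict to the support of $\E F_U$, and scale $F$ so that $\sigma:=(\E F_U)^q$ has trace one. Then $\rho_u:=\sigma^{\lambda/2q}F_u\sigma^{\lambda/2q}$ is an ensemble with mean $\sigma$. By ALT, $\|T_1F\|_q^q\le Q_\lambda(V)$. Since $Q_\lambda(V)\ge1$, also $\|T_1F\|_q\le Q_\lambda(V)$. For $c:=\sigma^{1/2\ell}$ we have $cF_uc=\sigma^{-\nu/2}\rho_u\sigma^{-\nu/2}$, which has the same spectrum as $\rho_u^{1/2}\sigma^{-\nu}\rho_u^{1/2}$. H\"older's inequality gives
\begin{align}
\E\big[w(U)\tr\big(\rho_U^{1/2}\sigma^{-\nu}\rho_U^{1/2}\,\rho_U^{\nu}\big)\big]\le\|cFc\|_p\,(\E\tr\rho_U)^{\nu}.\notag
\end{align}
As $\E\tr\rho_U=1$, $(\mathrm A_1)$ follows from \eqref{eq:hyp}.

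\textit{$(\mathrm A_n)$ implies $(\mathrm B_n)$.} Scale $F$ so that $\|F\|_p=1$. Apply the factorization to the matrices $F_{u^n}^{1/2}$, with $t=p$ and the weights that define $\|\cdot\|_p$. This gives $F=AZ^*ZA$ with $\tr A^{2p}=1$. Put $g:=A^{p/\ell}$ and $F':=A^{p/q}Z^*ZA^{p/q}$, so that $F=gF'g$ and $\|g\|_{2\ell}=1$. Whenever $\|c\|_{2\ell}\le1$, \eqref{eq:factor} and H\"older's inequality give
\begin{align}
\|cF'c\|_p\le\|A^{p/q}c\|_{2p}^2\le\|A^{p/q}\|_{2q}^2=1.\notag
\end{align}
By $(\mathrm A_n)$ for $F'$, the family $H:=T_nF'$ is as required.

\textit{$(\mathrm A_1)$ and $(\mathrm B_{n-1})$ imply $(\mathrm A_n)$.} Let $u$ denote the first coordinate of $u^n$, and $v'$ the last $n-1$ coordinates of $v^n$. Put $G_{u,\cdot}:=T_{n-1}F_{u,\cdot}$. For each $v'$, $(\mathrm A_1)$ gives a matrix $c_{v'}$ with
\begin{align}
\|(T_nF)_{\cdot,v'}\|_q\le e^\delta y_{v'},\qquad y_{v'}:=\|c_{v'}G_{\cdot,v'}c_{v'}\|_p.\notag
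\end{align}
Multiply $c_{v'}$ by $(y_{v'}^q/\E y_{V'}^q)^{1/2\ell}$. Since $p+pq/\ell=q$, the rescaled matrices satisfy $\E\tr c_{V'}^{2\ell}\le1$ and
\begin{align}
\|T_nF\|_q^p\le e^{p\delta}\,\E\big[w(U_1)^p\tr(c_{V'}G_{U_1,V'}c_{V'})^p\big].\label{eq:ind}
\end{align}
The factorization with $t=\ell$ gives $c_{v'}=Z_{v'}c$ with $c\ge0$ and $\|c\|_{2\ell}\le1$. Fix $u$. By $(\mathrm B_{n-1})$ for $cF_{u,\cdot}c$, we can write $cG_{u,\cdot}c=gHg$. Then $c_{v'}G_{u,v'}c_{v'}=Z_{v'}gH_{v'}gZ_{v'}^*$. By H\"older's inequality and \eqref{eq:factor},
\begin{align}
\big(\E\tr(c_{V'}G_{u,V'}c_{V'})^p\big)^{1/p}&\le\big(\E\|Z_{V'}g\|_{2\ell}^{2\ell}\big)^{1/\ell}\|H\|_q\notag\\
&\le e^{(n-1)\delta}\|cF_{u,\cdot}c\|_p.\notag
\end{align}
Substituting this into \eqref{eq:ind} proves $(\mathrm A_n)$.

\step{Applying the inequality to a scheme:}
Take $\sigma$ from Lemma \ref{lem:channel}, and let $F_{u^n}:=\sigma^{-\nu/2}\rho_{u^n}\sigma^{-\nu/2}$. Then $\|F\|_p\le e^{\nu kC_p}(\E w(U)^p)^{n/p}$. By $(\mathrm B_n)$,
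\begin{align}
\E[\rho_{U^n}|V^n]=YH_{V^n}Y^*,\qquad Y:=\sigma^{\nu/2}g.\notag
\end{align}
Let $q':=(1+\lambda)/\lambda$. Since $1/q'=\nu+1/\ell$, we have $\tr(YY^*)^{q'}\le1$. By H\"older's inequality, ALT, $(\Pi')^{q'}\le\Pi'$ and \eqref{eq:trunc},
\begin{align}
(1-\xi)^2\gamma&\le\|H\|_q\big(\E\tr(Y^*\Pi'_{V^n}Y)^{q'}\big)^{1/q'}\notag\\
&\le\|H\|_q\big(\tr(YY^*)^{q'}\E\Pi'_{V^n}\big)^{1/q'}\notag\\
&\le e^{n\delta}\|F\|_p\,(\beta')^{1/q'}.\notag
\end{align}
This is \eqref{eq:oneshot}.

\section{The single-letter inequality: proof of Lemma \ref{lem:sharp}}\label{app:sharp}
Fix an ensemble. By continuity, we may assume that every $\rho_u$ is invertible. Put $M:=1/\min_uP_U(u)$ and $D:=D_U$. Then $\rho_u,\rho_v\le M\sigma$ and $D\le\log M$. Implied constants never depend on the ensemble or on its dimension.

\step{Integral representation:}
Let $\rho$ stand for $\rho_U$, $\rho_V$, or the image of either under a pinching that fixes $\sigma$. Write $\Delta:=\rho-\sigma$, and let $D(\rho)$ and $Q_\lambda(\rho)$ be the corresponding averages. In all cases $\rho\le M\sigma$, $\E\Delta=0$, and $D(\rho)\le D$ by data processing. With $\mathsf L$ and $\mathsf R$ denoting left and right multiplication, define for $t>0$
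\begin{align}
J_t(\rho)&:=\E\langle\Delta,(\mathsf L_\rho+t\mathsf R_\sigma)^{-1}\Delta\rangle,\notag\\
K_t(\Delta)&:=\E\langle\Delta,(\mathsf L_\sigma+t\mathsf R_\sigma)^{-1}\Delta\rangle.\notag
\end{align}
Let $d\omega:=t(1+t)^{-2}dt$ on $(0,\infty)$. For $x\ge0$ and $0<\lambda<1$,
\begin{align}
x\log x-x+1&=\int\frac{(x-1)^2}{x+t}\,d\omega,\notag\\
x^{1+\lambda}-1-(1+\lambda)(x-1)&=\frac{\sin\pi\lambda}{\pi}\int t^\lambda\frac{(x-1)^2}{x+t}\,d\omega.\notag
\end{align}
Applying these identities to the ratios of the eigenvalues of $\rho$ and $\sigma$ gives the known representations \cite{LR}
\begin{align}
D(\rho)=\int J_t\,d\omega,\quad Q_\lambda(\rho)-1=\frac{\sin\pi\lambda}{\pi}\int t^\lambda J_t\,d\omega.\label{eq:rep}
\end{align}
The same resolvent is used to study entropy contraction in \cite{GaoGuo}. Both $J_t$ and $K_t$ decrease in $t$, and $K_t\le MJ_t$. Also, $J_t\le J_1/t$ for $t\le1$. Hence
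\begin{align}
J_t(\rho),\ K_t(\Delta)=O(D)\max\{1,1/t\}.\label{eq:crude}
\end{align}

In an eigenbasis of $\sigma$, we have $K_t(\Delta)=\sum_{i,j}\E|\Delta_{ij}|^2/(\sigma_i+t\sigma_j)$. The definition of $r$, applied to real and imaginary parts, gives
\begin{align}
\E|(\Delta_V)_{ij}|^2\le r\,\E|(\Delta_U)_{ij}|^2\quad\text{for all }i,j.\label{eq:maxcor}
\end{align}

\step{Proof of (i):}
We follow the comparison argument of \cite{GaoRouze}. Bounding the operator concave function $\log$ by its tangent at $\sigma$ gives
\begin{align}
D\le\sum_{i,j}\E|(\Delta_U)_{ij}|^2\,\frac{\log\sigma_i-\log\sigma_j}{\sigma_i-\sigma_j}=2\int K_t(\Delta_U)\,d\omega,\notag
\end{align}
where the quotient is $1/\sigma_i$ if $\sigma_i=\sigma_j$. Next, $D-D_V=\E\tr\rho_U(\log\rho_U-\log\rho_V)$. Represent this as in \eqref{eq:rep}, and use $\rho_u,\rho_v\le M\sigma$ and \eqref{eq:maxcor}. We get
\begin{align}
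D-D_V&\ge\frac1M\int K_t(\Delta_U-\Delta_V)\,d\omega\notag\\
&\ge\frac{1-r}M\int K_t(\Delta_U)\,d\omega\ge\frac{1-r}{2M}D.\notag
\end{align}
Thus $s<1$.

\step{Comparing $J_t$ with $K_t$:}
We claim that
\begin{align}
|J_t(\rho)-K_t(\Delta)|=O(D/\sqrt t)\quad\text{for }t\ge1.\label{eq:JK}
\end{align}
We also claim that, for any two choices $\rho,\rho'$ as above and any $t_0\ge1$,
\begin{align}
|J_t(\rho)-J_t(\rho')|\le c(t_0)\sqrt{D\,K_1(\rho-\rho')}\label{eq:JJ}
\end{align}
for $1/t_0\le t\le t_0$, where $c(t_0)$ depends only on $t_0$ and $M$.

The starting point is the variational formula
\begin{align}
J_t(\rho)=\max_W\E\tr\big[\Delta(W+W^*)-W^*\rho W-tW\sigma W^*\big].\label{eq:var}
\end{align}
The same formula holds for $K_t(\Delta)$, with $W^*\sigma W$ in place of $W^*\rho W$. The respective maximizers are
\begin{align}
W&=(1+t^{-1})(\mathsf L_\rho+t\mathsf R_\sigma)^{-1}\rho-t^{-1}I,\notag\\
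W_0&=(\mathsf L_\sigma+t\mathsf R_\sigma)^{-1}\Delta.\notag
\end{align}
For $A,B>0$, we have
\begin{align}
(\mathsf L_A+\mathsf R_B)^{-1}(A^{1/2}XB^{1/2})=\int_{\mathbb R}\frac{A^{\mathrm ix}XB^{-\mathrm ix}}{2\cosh\pi x}\,dx,\notag
\end{align}
and the right side has operator norm at most $\|X\|_\infty/2$. Since $\|\rho^{1/2}\sigma^{-1/2}\|_\infty^2\le M$ and $\|\sigma^{-1/2}\Delta\sigma^{-1/2}\|_\infty\le M$, it follows that
\begin{align}
\|W\|_\infty,\ \|W_0\|_\infty\le\varepsilon_t,\qquad\varepsilon_t=O(t^{-1/2}+t^{-3/2}).\notag
\end{align}

For random Hermitian $\Gamma$ and $H$, the Cauchy--Schwarz inequality gives
\begin{align}
|\E\tr\Gamma H|^2\le2K_1(\Gamma)\,\E\tr\sigma H^2.\label{eq:CS}
\end{align}
Put $y^2:=\E\tr W^*\sigma W$. With $H=WW^*$, \eqref{eq:CS} gives
\begin{align}
|\E\tr W^*\Delta W|\le\varepsilon_t\,y\sqrt{2K_1(\Delta)}.\label{eq:cubic}
\end{align}
At the maximizer, $J_t(\rho)=\E\tr[W^*\rho W+tW\sigma W^*]$. Hence $y^2\le J_t(\rho)+\varepsilon_ty\sqrt{2K_1(\Delta)}$, and so
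\begin{align}
y^2\le2J_t(\rho)+2\varepsilon_t^2K_1(\Delta).\label{eq:y}
\end{align}
For $t\ge1$, \eqref{eq:crude} and \eqref{eq:y} show that the right side of \eqref{eq:cubic} is $O(D/\sqrt t)$. The same bound holds for $W_0$, because $\E\tr W_0^*\sigma W_0\le K_t(\Delta)$. Inserting each maximizer into the other variational formula proves \eqref{eq:JK}.

For \eqref{eq:JJ}, insert $W$ into \eqref{eq:var} for $\rho'$. This gives
\begin{align}
J_t(\rho')\ge J_t(\rho)+\E\tr(\rho'-\rho)H,\quad H:=W+W^*-WW^*.\notag
\end{align}
Here $\E\tr\sigma H^2\le3\big(J_t(\rho)/t+y^2+\varepsilon_t^2y^2\big)$. On $[1/t_0,t_0]$ this is at most a constant times $D$, by \eqref{eq:crude} and \eqref{eq:y}. Applying \eqref{eq:CS}, and then exchanging $\rho$ and $\rho'$, proves \eqref{eq:JJ}.

\step{Expansion of $Q_\lambda$ and proof of (ii):}
For $X\in\{U,V\}$, let $m_X$ be the measure on $[0,\infty)$ that, for each pair $(i,j)$, places the mass
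\begin{align}
\frac{\E|(\Delta_X)_{ij}|^2}{2(\sigma_i+\sigma_j)}\quad\text{at}\quad z=\Big|\log\frac{\sigma_i}{\sigma_j}\Big|.\notag
\end{align}
By \eqref{eq:maxcor}, $m_V\le r\,m_U$. Symmetrizing in $(i,j)$ gives $K_t(\Delta_X)=\int\phi(t,z)\,dm_X$, where
\begin{align}
\phi(t,z):=\frac{1+e^z}{e^z+t}+\frac{1+e^z}{1+te^z}.\notag
\end{align}
For $t=e^x$ with $x\ge0$, direct estimation gives
\begin{align}
\phi(t,z)\,d\omega=\big(1_{\{x\le z\}}+O(e^{-x}+e^{-|x-z|})\big)dx.\label{eq:kernel}
\end{align}
We will use two moment bounds,
\begin{align}
\int(1+z)\,dm_U=O(D),\qquad\int e^z\,dm_U\le M.\label{eq:moments}
\end{align}
The first follows from $\phi(1,z)=2$, \eqref{eq:crude}, \eqref{eq:kernel} and $\int K_t\,d\omega\le MD$. The second holds because $\int e^z\,dm_U\le\E\tr\Delta_U\sigma^{-1}\Delta_U\le M$.

Let $0<\lambda\le1/4$, and put $e_\lambda(z):=e^{\lambda z}-1-\lambda z$. Consider $\int(t^\lambda-1)J_t(\rho_X)\,d\omega$. By \eqref{eq:crude}, the range $t\le1$ contributes $O(\lambda D)$. By \eqref{eq:JK}, replacing $J_t$ by $K_t$ on the range $t\ge1$ also costs $O(\lambda D)$. By \eqref{eq:kernel} and $e^{\lambda x}-1\le\lambda xe^{\lambda x}$,
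\begin{align}
\int_1^\infty(t^\lambda-1)\phi(t,z)\,d\omega=\frac{e_\lambda(z)}{\lambda}+O\big(\lambda(1+z)e^{\lambda z}\big).\notag
\end{align}
Since $\sin(\pi\lambda)/\pi=\lambda+O(\lambda^3)$, \eqref{eq:rep} becomes
\begin{align}
Q_\lambda(X)={}&1+\lambda D_X+\int e_\lambda\,dm_X\notag\\
&+O(\lambda^2)\Big(D+\int(1+z)e^{\lambda z}\,dm_U\Big).\label{eq:expand}
\end{align}
Part (ii) follows from \eqref{eq:expand}, \eqref{eq:moments} and $e_\lambda(z)\le\lambda^2z^2e^{\lambda z}$.

\step{A refined data processing inequality:}
We show that for each $\eta>0$ there is a $z_0$, depending only on $\eta$ and $P_{UV}$, such that $Z:=\int_{z>z_0}z\,dm_U$ satisfies
\begin{align}
Z\le(1+\eta)D,\qquad D_V\le sD-(s-r)Z+\eta D.\label{eq:refined}
\end{align}

Given $z_0$ and an offset $\vartheta\in[0,z_0)$, group the indices $i$ according to $\lfloor(\vartheta+\log\sigma_i)/z_0\rfloor$. Let $\Pin$ be the pinching that deletes all entries between different groups, and put $\Gamma_X:=\rho_X-\Pin\rho_X$. For a uniformly random $\vartheta$, an entry located at $z$ is deleted with probability $\min\{1,z/z_0\}$. By \eqref{eq:moments}, we can therefore fix $\vartheta$ so that
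\begin{align}
K_1(\Gamma_V)\le K_1(\Gamma_U)=O(D/z_0).\notag
\end{align}

For $t_0\ge1$, put $Y_X:=\int_{t_0}^\infty K_t(\Gamma_X)\,d\omega$. By \eqref{eq:maxcor}, $Y_V\le rY_U$. Also, $K_t(\Delta_X)=K_t(\Pin\Delta_X)+K_t(\Gamma_X)$. Now integrate $J_t(\rho_X)-J_t(\Pin\rho_X)$ against $\omega$. Use \eqref{eq:crude} for $t<1/t_0$, \eqref{eq:JJ} for $1/t_0\le t\le t_0$, and \eqref{eq:JK} for $t>t_0$. The result is
\begin{align}
|D_X-D(\Pin\rho_X)-Y_X|\le\Big(O(t_0^{-1/2})+\frac{c'(t_0)}{\sqrt{z_0}}\Big)D,\notag
\end{align}
where $c'(t_0)$ depends only on $t_0$ and $M$. Every entry with $z>z_0$ is deleted, so \eqref{eq:kernel} and \eqref{eq:moments} give
\begin{align}
Y_U&\ge\int_{z>z_0}\big(z-\log t_0-O(1)\big)\,dm_U\notag\\
&\ge Z-O\Big(\frac{1+\log t_0}{z_0}\Big)D.\notag
\end{align}
Choose first $t_0$ and then $z_0$ so that the errors in the last two displays are at most $\eta D/3$. Since $D(\Pin\rho_U)\ge0$, we get $Z\le(1+\eta)D$. Lemma \ref{lem:plane}, applied to the ensemble $(\Pin\rho_u)$, gives $D(\Pin\rho_V)\le sD(\Pin\rho_U)$. Hence
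\begin{align}
D_V\le s(D-Y_U)+rY_U+\tfrac23\eta D\le sD-(s-r)Z+\eta D,\notag
\end{align}
which proves \eqref{eq:refined}.

\step{Proof of (iii):}
Fix $a_0\in(\psi(b),a)$ and $\eta>0$ with $2\eta b<a-a_0$, and take $z_0$ from \eqref{eq:refined}. The function $x\mapsto\log(1-r+re^{bx})-a_0x$ is convex, vanishes at $0$, and is negative at $1$. It is thus nonpositive on $[0,1+\zeta]$ for some $\zeta>0$. Put
\begin{align}
\lambda=\frac b\Lambda,\qquad\nu=\frac a\Lambda,\qquad\nu_0=\frac{a_0}\Lambda,\qquad z_1=(1+\zeta)\Lambda.\notag
\end{align}
From now on $\Lambda$ is large, and implied constants may depend on all the parameters just fixed, but not on $\Lambda$.

For $z\le z_1$, we have $r(e^{\lambda z}-1)\le e^{\nu_0z}-1$. Since $e_\nu\ge e_{\nu_0}$, this gives
\begin{align}
re_\lambda(z)-e_\nu(z)\le(\nu_0-r\lambda)z,\qquad z\le z_1.\label{eq:pointwise}
\end{align}
For $z\le z_0$, the left side is $O(\Lambda^{-2})$. On $[0,z_1]$ we have $e^{\lambda z}=O(1)$. The second bound in \eqref{eq:moments} gives
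\begin{align}
\int_{z>z_1}(1+z)e^{\lambda z}\,dm_U=O(\Lambda e^{-z_1}).\notag
\end{align}

Apply \eqref{eq:expand} to $Q_\lambda(V)$ and to $Q_\nu(U)$. Use $m_V\le r\,m_U$, the preceding bounds, and $\nu_0>s\lambda\ge r\lambda$. We obtain
\begin{align}
Q_\lambda(V)-Q_\nu(U)\le{}&\lambda D_V-\nu D+(\nu_0-r\lambda)Z\notag\\
&+O\big(D\Lambda^{-2}+\Lambda e^{-z_1}\big).\notag
\end{align}
By \eqref{eq:refined} and $0<\nu_0-s\lambda\le\lambda$, the first line on the right is at most
\begin{align}
(\nu_0-s\lambda)Z+(s\lambda+\eta\lambda-\nu)D\le-\frac{a-a_0-2\eta b}{\Lambda}\,D.\notag
\end{align}
For large $\Lambda$, this absorbs the term $O(D\Lambda^{-2})$. Therefore
\begin{align}
Q_\lambda(V)\le Q_\nu(U)+O\big(\Lambda e^{-(1+\zeta)\Lambda}\big).\notag
\end{align}
The last term is at most $\Lambda^{-2}e^{-\Lambda}$ for large $\Lambda$. Since $Q_\nu(U)\ge1$, \eqref{eq:sharp} follows.

\end{document}
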